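\documentclass[aip,cha,amsmath,amssymb,reprint]{revtex4-1}

\usepackage{bm}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{example}{Example}

\begin{document}

\title{Complete Synchronization of Damped Rayleigh van der Pol Oscillators Based on an Energy Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Zhang, Asadi-Zeydabadi, and Tagg proved that identical damped Rayleigh van der Pol oscillators of unit frequency, with uniform positive all-to-all coupling in both variables, synchronize exponentially if they start in a suitable disk. We give a short proof from the energy balance and one algebraic identity. Under the same assumptions on the coupling and the damping (positive linear and nonnegative nonlinear coefficients), the proof covers all initial conditions and all nonzero frequencies, and it gives a rate equal to the coupling strength. We also give direct proofs of their sufficient conditions for networks of (Duffing) van der Pol oscillators.
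\end{abstract}

\maketitle

\begin{quotation}
Coupling pulls oscillators together, while their nonlinearity can push them apart. Contraction arguments establish synchronization by showing that the first effect wins at every instant, which may require confining the motion to part of the phase plane. For damped Rayleigh van der Pol oscillators with uniform all-to-all coupling, it is easier to compare the two effects over the whole motion. The nonlinearity can separate two oscillators only while the network loses energy, and there is only a finite amount of energy to lose.
\end{quotation}

\section{Introduction}

A network exhibits \textit{complete synchronization} when the states of its nodes approach one another. Contraction theory\cite{lohmiller,wang} derives this behavior from a pointwise condition on a Jacobian, and it has been developed for many graphs and norms\cite{aminzare,jafarpour}. Energy-like functions enter through semi-passivity, where they supply bounds on the trajectories\cite{steur}.

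The \textit{van der Pol} (vdP) oscillator and its \textit{Duffing} (DvdP) and \textit{Rayleigh} (RvdP) variants are standard test cases. The RvdP oscillator is used to model human coordination\cite{haken}, and Alderisio, Bardy, and di Bernardo obtained conditions for bounded synchronization of nonidentical RvdP networks\cite{alderisio}. Zhang, Asadi-Zeydabadi, and Tagg studied identical oscillators of all three kinds\cite{zhang}. Their main result, Theorem IV.4 of that paper, concerns damped RvdP networks with uniform all-to-all coupling, where the contraction condition generally fails on part of the plane. Their proof computes the contraction region of a virtual system, applies LaSalle's principle, constructs a trapping disk, and fits the disk into the contraction region by a minimization in four cases.

We prove this result (Theorem~\ref{main} below) without those steps. An algebraic identity shows that the nonlinearity increases the logarithm of the distance between two nodes at a rate bounded by a multiple of \(\sum_l y_l^2\), where \(y_l\) is the velocity variable of node \(l\). The energy balance shows that this sum has a finite time integral. Integrating finishes the proof, and no restriction on the initial conditions arises.

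The ingredients have precedents. The energy is, up to a factor, the Lyapunov function of Ref.~\onlinecite{zhang}. The identity is the discrete Picone identity, familiar from work on Hardy inequalities\cite{frank,brasco}. Bounding a Gr\"onwall exponent by the dissipated energy is the device behind uniqueness for the planar Navier--Stokes equations\cite{lions}. Our contribution is the observation that they fit together for the RvdP network.

Section II recalls a standard contraction estimate. Section III applies it to all-to-all, star, and ring networks. Section IV treats the three kinds of oscillators. The proof of the main theorem, in Section IV\,B, uses no other result of this paper and can be read first.

Throughout, \(N\geqslant2\) is the number of nodes and \(|\cdot|\) is the Euclidean norm. We write \(M_s=(M+M^T)/2\), and \(\prec\), \(\preceq\) denote the usual orders on symmetric matrices. The vector field \(\bm f:\mathbb R^n\to\mathbb R^n\) of a single node is smooth, with Jacobian \(J\).

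\section{A Contraction Estimate}

The following estimate goes back at least to Demidovich\cite{pavlov}.

\begin{theorem}\label{segment}
Let \(M\) be a constant symmetric matrix with \(J_s\preceq M\) on a convex set. If \(\bm p\) and \(\bm q\) lie in that set and \(\bm w=\bm p-\bm q\), then
\[
\bm w^T\big(\bm f(\bm p)-\bm f(\bm q)\big)\leqslant \bm w^TM\bm w .
\]
\end{theorem}

\begin{proof}
The left side is \(\int_0^1\bm w^TJ_s(\bm q+\tau\bm w)\bm w\,d\tau\).
\end{proof}

If the hypothesis holds on all of \(\mathbb R^n\), taking \(\bm q=\bm 0\) bounds \(\bm p^T\bm f(\bm p)\) above by a multiple of \(1+|\bm p|^2\). Solutions of a single node, and of any linearly coupled network of such nodes, then exist for all \(t\geqslant0\).

\section{Synchronization in Three Network Topologies}

\begin{definition}\label{sync}(\textbf{complete synchronization})
A solution \((\bm x_1,\dots,\bm x_N)\) of a network is completely synchronized, with rate \(\lambda>0\), if it exists for all \(t\geqslant0\) and
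\[
|\bm x_i(t)-\bm x_j(t)|=O(e^{-\lambda t})\quad\text{for all }i,j.
\]
\end{definition}

This is the property that Ref.~\onlinecite{zhang} establishes. The definition printed there also asks for a nonzero common limit. That clause cannot be part of their Theorem IV.4, since their Lemma IV.2 shows that every solution it covers tends to the origin. The authors discuss informally whether synchronization precedes this decay, and we return to the question in Corollary~\ref{before}.

The criteria of this section are those of Ref.~\onlinecite{zhang}, which builds on Ref.~\onlinecite{wang}. We make the convexity and uniformity assumptions explicit. Given coupling matrices \(A_1,\dots,A_N\), put \(S=\sum_jA_j\).

\subsection{All-to-all Networks}

\begin{proposition}\label{all}
Let \(\lambda>0\). Suppose that the nodes of
\begin{equation}\label{eq:all}
\dot{\bm x}_i=\bm f(\bm x_i)+\sum_{j=1}^NA_j(\bm x_j-\bm x_i)
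\end{equation}
stay, for all \(t\geqslant0\), in a convex set on which \(J_s-S_s\preceq-\lambda I\). Then
\[
|\bm x_i(t)-\bm x_j(t)|\leqslant e^{-\lambda t}|\bm x_i(0)-\bm x_j(0)|.
\]
\end{proposition}

\begin{proof}
This is shown in Appendix~\ref{app:all}.
\end{proof}

\subsection{Star Networks}

\begin{proposition}\label{star}
Let \(\lambda>0\). If \(J_s-S_s\preceq-\lambda I\) and \(J_s-(A_1)_s\preceq-\lambda I\) on \(\mathbb R^n\), then every solution of
\begin{equation}\label{eq:star}
\begin{split}
\dot{\bm x}_1&=\bm f(\bm x_1)+\sum_{j=2}^NA_j(\bm x_j-\bm x_1),\\
\dot{\bm x}_i&=\bm f(\bm x_i)+A_1(\bm x_1-\bm x_i),\quad i\geqslant2,
\end{split}
\end{equation}
is completely synchronized.
\end{proposition}

\begin{proof}
This is shown in Appendix~\ref{app:star}.
\end{proof}

\subsection{Ring Networks}

With indices taken modulo \(N\), the unidirectional and bidirectional rings are
\begin{subequations}
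\begin{align}
\dot{\bm x}_i&=\bm f(\bm x_i)+A(\bm x_{i-1}-\bm x_i),\label{eq:uni}\\
\dot{\bm x}_i&=\bm f(\bm x_i)+\sum_{j=i\pm1}A_{j,i}(\bm x_j-\bm x_i).\label{eq:bi}
\end{align}
\end{subequations}

\begin{theorem}\label{ring}
Let \(\lambda>0\). Every solution is completely synchronized in each of the following settings.

1. The network is (\ref{eq:uni}), \(J_s+A_s\preceq-\lambda I\) on \(\mathbb R^n\), \(A_s\succ0\), and \(AA_s^{-1}A^T\preceq4A_s\).

2. The network is (\ref{eq:bi}), \(J_s\preceq-\lambda I\) on \(\mathbb R^n\), and for each \(i\) the matrices \(A_{i+1,i}\), \(A_{i,i+1}\) can be named \(P\), \(Q\), in some order, so that \(P_s\succ0\) and
\[
(P^T+Q)P_s^{-1}(P+Q^T)\preceq4Q_s.
\]
\end{theorem}

\begin{proof}
For a symmetric \(H\succ0\), completing the square gives
\begin{equation}\label{eq:young}
\bm p^TB\bm q\leqslant\bm p^TH\bm p+\tfrac14\bm q^TB^TH^{-1}B\bm q.
\end{equation}
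Take any solution of \(\dot{\bm\xi}=\bm f(\bm\xi)\), and set \(\bm e_i=\bm x_i-\bm\xi\) and \(V=\frac12\sum_i|\bm e_i|^2\). It suffices to show that \(\dot V\leqslant-2\lambda V\).

In the first setting, Theorem~\ref{segment} gives
\[
\dot V\leqslant-2\lambda V+\sum_i\big(\bm e_{i-1}^TA^T\bm e_i-2\bm e_i^TA_s\bm e_i\big).
\]
By Eq.~(\ref{eq:young}), \(\bm e_{i-1}^TA^T\bm e_i\leqslant\bm e_{i-1}^TA_s\bm e_{i-1}+\bm e_i^TA_s\bm e_i\), so the sum is nonpositive.

In the second setting, \(\bm f\) contributes at most \(-2\lambda V\) to \(\dot V\). A link whose ends have errors \(\bm p\) and \(\bm q\), suitably ordered, contributes
\[
\bm p^T(P+Q^T)\bm q-\bm p^TP_s\bm p-\bm q^TQ_s\bm q.
\]
This is nonpositive by Eq.~(\ref{eq:young}) with \(H=P_s\).
\end{proof}

\section{Networks of van der Pol Type Oscillators}

\subsection{The van der Pol and Duffing Cases}

In the coordinates of Ref.~\onlinecite{zhang}, the vdP oscillator and the family of DvdP oscillators considered there have the form
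\begin{equation}\label{eq:vdp}
\bm f(x,y)=\begin{pmatrix}\omega y-\frac\alpha3x^3+\gamma x\\-\omega x-\sigma y\end{pmatrix},
\end{equation}
with \(\sigma=0\) and \(\sigma=1\), respectively. In the second case \(\omega,\gamma\) stand for their \(\omega',\gamma'\). Their Theorems IV.1--IV.3 can be stated together.

\begin{corollary}
Let \(\bm f\) be given by Eq.~(\ref{eq:vdp}) with \(\alpha\geqslant0\), and put \(G=\operatorname{diag}(\gamma,-\sigma)\). Every solution is completely synchronized in each of the following networks:

1. (\ref{eq:all}), with \(\sigma=0\) and \(S_s\succ G\);

2. (\ref{eq:star}), with \(\sigma=0\), \(S_s\succ G\), and \((A_1)_s\succ G\);

3. (\ref{eq:bi}), with \(\sigma=1\), \(\gamma<0\), \(A_{i,i+1}=A_{i+1,i}\), and \((A_{i,i+1})_s\succ0\) for all \(i\).
\end{corollary}

\begin{proof}
We have \(J_s=\operatorname{diag}(\gamma-\alpha x^2,-\sigma)\preceq G\). Apply Propositions~\ref{all} and \ref{star} and Theorem~\ref{ring}, whose last inequality is an equality when \(P=Q\).
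\end{proof}

\subsection{The Rayleigh Case}

Let \(\bm z_i=(x_i,y_i)^T\), and let a bar denote the average over the nodes. The RvdP network with uniform all-to-all coupling in both variables is
\begin{equation}\label{eq:net}
\begin{split}
\dot x_i&=y_i+k(\bar x-x_i),\\
\dot y_i&=-(\alpha x_i^2+\beta y_i^2-\gamma)y_i-\omega^2x_i+k(\bar y-y_i).
\end{split}
\end{equation}
The coupling strength \(k\) is written \(ca\) in Ref.~\onlinecite{zhang}. We use the norm and the energy
\[
\|\bm z\|^2=\omega^2x^2+y^2,\qquad E=\sum_{l=1}^N\|\bm z_l\|^2.
\]

Theorem IV.4 of Ref.~\onlinecite{zhang} asserts complete synchronization under the hypotheses below together with two more: that \(\omega^2=1\), and that the nodes start in a disk whose radius satisfies one of four conditions.

\begin{theorem}\label{main}
Let \(\alpha,\beta\geqslant0\), \(\gamma<0\), \(\omega\neq0\), and \(k>0\). Every solution of Eq.~(\ref{eq:net}) is completely synchronized with rate \(k\). More precisely, for all \(i,j\) and \(t\geqslant0\),
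\begin{equation}\label{eq:main}
\|\bm z_i(t)-\bm z_j(t)\|\leqslant Ce^{-kt}\|\bm z_i(0)-\bm z_j(0)\|,
\end{equation}
where \(C=\exp\big(\alpha E(0)/(4|\gamma|\omega^2)\big)\).
\end{theorem}

\begin{proof}
Differentiating the energy gives
\[
\tfrac12\dot E=-\sum_l(\alpha x_l^2+\beta y_l^2+|\gamma|)y_l^2-k\sum_l\|\bm z_l-\bar{\bm z}\|^2 .
\]
Hence \(E\) is nonincreasing, the solution exists for all \(t\geqslant0\), and
\begin{equation}\label{eq:energy}
\int_0^\infty\sum_ly_l^2\,dt\leqslant\frac{E(0)}{2|\gamma|}.
\end{equation}

Fix \(i\neq j\), and put \(u=x_i-x_j\), \(v=y_i-y_j\), and \(W=\omega^2u^2+v^2\). The averages cancel when the equations of the two nodes are subtracted, so
\[
\tfrac12\dot W=-kW+\gamma v^2-\beta v(y_i^3-y_j^3)-\alpha v(x_i^2y_i-x_j^2y_j).
\]
The terms containing \(\gamma\) and \(\beta\) are nonpositive. For the last term we use
\begin{equation}\label{eq:picone}
v(x_i^2y_i-x_j^2y_j)=(x_iy_i-x_jy_j)^2-y_iy_ju^2,
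\end{equation}
in which both sides expand to \(x_i^2y_i^2+x_j^2y_j^2-y_iy_j(x_i^2+x_j^2)\). Since \(2y_iy_j\leqslant\sum_ly_l^2\) and \(u^2\leqslant W/\omega^2\), we obtain
\[
\dot W\leqslant-2kW+2\alpha y_iy_ju^2\leqslant\Big(-2k+\frac{\alpha}{\omega^2}\sum_ly_l^2\Big)W.
\]
Integrating this inequality and using Eq.~(\ref{eq:energy}) gives \(W(t)\leqslant C^2e^{-2kt}W(0)\).
\end{proof}

The rate \(k\) is at least the Euclidean contraction rate used in Ref.~\onlinecite{zhang}. That rate is a lower bound for the eigenvalues of \(kI-J_s\), a matrix whose first diagonal entry is \(k\). Moreover, no larger rate holds for all \(\gamma<0\). Indeed, when \(\alpha=\beta=0\), the average obeys a linear equation with eigenvalues \(\mu_\pm=\frac12(\gamma\pm\sqrt{\gamma^2-4\omega^2})\), and the differences obey one with eigenvalues \(\mu_\pm-k\), whose real parts tend to \(-k\) as \(\gamma\to0\).

One could also infer that the differences decay from the fact that all nodes tend to the origin, by combining LaSalle's principle with linearization. The values \(\mu_\pm\) limit that argument to a rate of at most \(|\gamma|/2\), however strong the coupling. In Eq.~(\ref{eq:main}) the rate grows with \(k\) while \(C\) stays fixed. This lets us make precise the expectation in Ref.~\onlinecite{zhang} that strongly coupled nodes synchronize before their motion dies out.

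\begin{corollary}\label{before}
Under the hypotheses of Theorem~\ref{main}, suppose that \(m_0=\|\bar{\bm z}(0)\|>0\), and put
\begin{align*}
b&=C\max_{i,j}\|\bm z_i(0)-\bm z_j(0)\|,\\
\delta&=|\gamma|+\max\{\alpha/\omega^2,\beta\}E(0).
\end{align*}
If \(k>\delta(1+2b/m_0)\), then for all \(t\geqslant0\) we have \(\bar{\bm z}(t)\neq\bm0\) and
\[
\frac{\|\bm z_i(t)-\bm z_j(t)\|}{\|\bar{\bm z}(t)\|}\leqslant\frac{2b}{m_0}\,e^{-(k-\delta)t}.
\]
\end{corollary}

\begin{proof}
This is shown in Appendix~\ref{app:before}.
\end{proof}

Some condition on the average is needed: for \(N=2\), a solution that starts with \(\bm z_2=-\bm z_1\) keeps this symmetry.

The constant \(C\) can be large, and it depends on \(N\) through \(E(0)\). The method of Ref.~\onlinecite{zhang} yields a further fact not recorded in their theorem, namely that on their disks the distances decrease from the start. We recover this as well, with the four cases merged into one inequality and with some positive values of \(\gamma\) allowed.

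Suppose that \(\alpha,\beta\geqslant0\) and \(k>\max\{\gamma,0\}\). Put \(r_*=\infty\) if \(\alpha=0\). Otherwise define \(r_*>0\) by
\begin{equation}\label{eq:radius}
\begin{gathered}
r_*^2=p+q+2\sqrt h,\\
p=\frac{3k\beta}{\alpha^2},\quad q=\frac k\alpha,\quad h=pq+\frac{k(k-\gamma)}{\alpha^2}.
\end{gathered}
\end{equation}
Each case of Lemma IV.4 of Ref.~\onlinecite{zhang} implies \(r<r_*\). The first has \(\alpha=0\), the second and third have \(r^2\leqslant|p-q|\), and the upper bound on \(r^2\) in the fourth is \(r_*^2\).

\begin{proposition}\label{disk}
Let \(\alpha,\beta\geqslant0\), \(\omega^2=1\), and \(k>\max\{\gamma,0\}\). Suppose that \(0<r<r_*\) and \(\gamma\leqslant\min\{\alpha,\beta\}r^2\). If all nodes of Eq.~(\ref{eq:net}) start in the disk \(|\bm z|\leqslant r\), then they stay there for \(t\geqslant0\), and
\[
|\bm z_i(t)-\bm z_j(t)|\leqslant e^{-\lambda t}|\bm z_i(0)-\bm z_j(0)|,
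\]
where \(\lambda>0\) depends only on \(\alpha,\beta,\gamma,k\), and \(r\).
\end{proposition}

\begin{proof}
This is shown in Appendix~\ref{app:disk}.
\end{proof}

\begin{example}
The two RvdP simulations of Ref.~\onlinecite{zhang} have \(\alpha=\beta=\omega=k=1\).

In the first, \(\gamma=-0.1\). Theorem~\ref{main} gives synchronization with rate \(1\) from any initial state, while the linearized common motion decays with rate \(0.05\).

In the second, \(\gamma=0.6\). Synchronization is predicted there from a conjectured inequality, for nodes starting within distance \(0.8\) of the origin. Proposition~\ref{disk} proves it whenever \(0.6\leqslant r^2<4+2\sqrt{3.4}\), and so for any number of nodes starting within distance \(2.7\).
\end{example}

\appendix

\section{Proofs for the All-to-all and Star Networks}

\subsection{Proof of Proposition~\ref{all}}\label{app:all}

\begin{proof}
The difference \(\bm w=\bm x_i-\bm x_j\) satisfies \(\dot{\bm w}=\bm f(\bm x_i)-\bm f(\bm x_j)-S\bm w\). Theorem~\ref{segment} with \(M=S_s-\lambda I\) gives \(\frac d{dt}|\bm w|^2\leqslant-2\lambda|\bm w|^2\).
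\end{proof}

\subsection{Proof of Proposition~\ref{star}}\label{app:star}

\begin{proof}
For \(i,j\geqslant2\), the preceding argument with \(A_1\) in place of \(S\) gives \(|\bm x_i-\bm x_j|=O(e^{-\lambda t})\). The difference \(\bm w=\bm x_1-\bm x_2\) satisfies
\[
\dot{\bm w}=\bm f(\bm x_1)-\bm f(\bm x_2)-S\bm w+\bm\eta,
\]
where \(\bm\eta=\sum_{j\geqslant2}A_j(\bm x_j-\bm x_2)=O(e^{-\lambda t})\). Therefore
\[
\frac d{dt}|\bm w|^2\leqslant-2\lambda|\bm w|^2+2|\bm w||\bm\eta|\leqslant-\lambda|\bm w|^2+\frac{|\bm\eta|^2}{\lambda}.
\]
Since \(e^{\lambda t}|\bm\eta|^2\) is integrable, \(e^{\lambda t}|\bm w|^2\) is bounded.
\end{proof}

\section{Proofs of Corollary~\ref{before} and Proposition~\ref{disk}}

\subsection{Proof of Corollary~\ref{before}}\label{app:before}

\begin{proof}
Put \(m=\|\bar{\bm z}\|\) and \(d_l=\alpha x_l^2+\beta y_l^2+|\gamma|\). We have \(0\leqslant d_l\leqslant\delta\) because \(E\) is nonincreasing, and \(|y_l|\leqslant m+be^{-kt}\) by Eq.~(\ref{eq:main}). Averaging Eq.~(\ref{eq:net}) removes the coupling. Thus, as long as \(m>0\),
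\[
\dot m=-\frac{\bar y}{mN}\sum_ld_ly_l\geqslant-\delta\big(m+be^{-kt}\big).
\]
Integration gives
\[
e^{\delta t}m(t)\geqslant m_0-\frac{\delta b}{k-\delta}\geqslant\frac{m_0}2.
\]
So \(m\) has no first zero, and this bound holds for all \(t\geqslant0\). Combining it with Eq.~(\ref{eq:main}) proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{disk}}\label{app:disk}

\begin{proof}
Let \(\bm f\) be the uncoupled vector field in Eq.~(\ref{eq:net}). The invariance of the disk follows from a standard convexity argument (compare Ref.~\onlinecite{shi}). The function \(\phi(\bm z)=(\max\{|\bm z|^2-r^2,0\})^2\) is convex and \(C^1\). Outside the disk,
\[
\bm z^T\bm f(\bm z)=(\gamma-\alpha x^2-\beta y^2)y^2\leqslant0,
\]
so \(\nabla\phi\cdot\bm f\leqslant0\) everywhere. By convexity,
\begin{align*}
\frac d{dt}\sum_l\phi(\bm z_l)&\leqslant k\sum_l\nabla\phi(\bm z_l)\cdot(\bar{\bm z}-\bm z_l)\\
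&\leqslant k\sum_l\big(\phi(\bar{\bm z})-\phi(\bm z_l)\big)\leqslant0.
\end{align*}
The sum \(\sum_l\phi(\bm z_l)\) is initially zero, so it remains zero. The nodes therefore stay in the disk, and the solution exists for all \(t\geqslant0\).

By compactness and Proposition~\ref{all} with \(S=kI\), it remains to show that
\[
kI-J_s=\begin{pmatrix}k&\alpha xy\\\alpha xy&k-\gamma+\alpha x^2+3\beta y^2\end{pmatrix}
\]
is positive definite on the disk. This is clear if \(\alpha=0\). Otherwise, in the notation of Eq.~(\ref{eq:radius}), the determinant is
\[
\alpha^2\big[h-(x^2-p)(y^2-q)\big].
\]
If \(x^2-p\) and \(y^2-q\) are both positive, their sum is at most \(r^2-p-q<2\sqrt h\), so their product is less than \(h\). If not, their product is at most \(pq<h\). The determinant and the entry \(k\) are thus both positive.
\end{proof}

\begin{thebibliography}{99}

\bibitem{lohmiller}
W. Lohmiller and J.-J. E. Slotine, ``On contraction analysis for non-linear systems,'' Automatica \textbf{34}, 683 (1998).

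\bibitem{wang}
W. Wang and J.-J. E. Slotine, ``On partial contraction analysis for coupled nonlinear oscillators,'' Biol. Cybern. \textbf{92}, 38 (2005).

\bibitem{aminzare}
Z. Aminzare and E. D. Sontag, ``Synchronization of diffusively-connected nonlinear systems: Results based on contractions with respect to general norms,'' IEEE Trans. Netw. Sci. Eng. \textbf{1}, 91 (2014).

\bibitem{jafarpour}
S. Jafarpour, P. Cisneros-Velarde, and F. Bullo, ``Weak and semi-contraction for network systems and diffusively-coupled oscillators,'' arXiv:2005.09774.

\bibitem{steur}
E. Steur, I. Tyukin, and H. Nijmeijer, ``Semi-passivity and synchronization of diffusively coupled neuronal oscillators,'' Physica D \textbf{238}, 2119 (2009).

\bibitem{haken}
H. Haken, J. A. S. Kelso, and H. Bunz, ``A theoretical model of phase transitions in human hand movements,'' Biol. Cybern. \textbf{51}, 347 (1985).

\bibitem{alderisio}
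F. Alderisio, B. G. Bardy, and M. di Bernardo, ``Entrainment and synchronization in networks of Rayleigh--van der Pol oscillators with diffusive and Haken--Kelso--Bunz couplings,'' Biol. Cybern. \textbf{110}, 151 (2016).

\bibitem{zhang}
B. Y. Zhang, M. Asadi-Zeydabadi, and R. Tagg, ``Complete synchronization of coupled oscillators based on contraction theory,'' arXiv:2112.05912. Statement numbers refer to the three-author version.

\bibitem{frank}
R. L. Frank and R. Seiringer, ``Non-linear ground state representations and sharp Hardy inequalities,'' J. Funct. Anal. \textbf{255}, 3407 (2008).

\bibitem{brasco}
L. Brasco and G. Franzina, ``Convexity properties of Dirichlet integrals and Picone-type inequalities,'' Kodai Math. J. \textbf{37}, 769 (2014).

\bibitem{lions}
J.-L. Lions and G. Prodi, ``Un th\'eor\`eme d'existence et unicit\'e dans les \'equations de Navier--Stokes en dimension 2,'' C. R. Acad. Sci. Paris \textbf{248}, 3519 (1959).

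\bibitem{pavlov}
A. Pavlov, A. Pogromsky, N. van de Wouw, and H. Nijmeijer, ``Convergent dynamics, a tribute to Boris Pavlovich Demidovich,'' Syst. Control Lett. \textbf{52}, 257 (2004).

\bibitem{shi}
G. Shi, A. Proutiere, and K. H. Johansson, ``Network synchronization with convexity,'' arXiv:1412.7011.

\end{thebibliography}

\end{document}
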